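# BISECTION BY ACCURATE ELIMINATION: OPTIMAL ACCELERATION OF SIMPLIFIED MONOTONE NEWTON ITERATIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $Fy=0$ be a system with an isotone, nonsingular M-matrix Jacobian between a lower and an upper solution, as in the monotone Newton theorem. We prove that the enclosure of the root can be halved repeatedly, in a weighted maximum norm, with one evaluation of $F$ and at most one Gaussian elimination per step. The Jacobian matrix is computed only once. The factor $1/2$ holds in every dimension, and no deterministic method has a better worst case per evaluation, even if it uses all derivatives. The result extends to nonconvex off-diagonally antitone systems whose slopes are bounded below by a fixed nonsingular M-matrix. It fails if isotonicity of the Jacobian is replaced by convexity alone.

## 1. INTRODUCTION.

The monotone Newton theorem (See [12]) encloses the root of a system $Fy=0$ between an increasing and a decreasing sequence. Its convergence statement is global, but its quadratic estimate is useful only when the enclosure is already small. Abdel Masih and Milaszewicz [1] studied the simplified iterations, in which one Jacobian matrix serves for $p$ steps. They proved that both sequences improve if an unknown is first eliminated *accurately*, that is, by means of the equation with the same index. Their theorem is a comparison. It does not say how fast an enclosure can be made to shrink, how many Jacobian matrices are needed, or which unknowns should be eliminated.

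Global rates for Newton's method are known in special cases. For positive polynomial systems, Esparza, Kiefer and Luttenberger [5] obtained one bit per step, after an initial phase, in the strongly connected case. For discrete obstacle problems, on the other hand, Newton-type iterations release the unknowns layer by layer, and their number grows as the mesh is refined (See [14]). We shall see that the same delay occurs in [1], for every steplength, unless nearly all the unknowns are eliminated.

For a single equation the remedy is bisection, and the interval Newton step from the midpoint also halves the interval (See [9]; for systems see [11]). Methods based on nested bisection apply to several equations under weaker monotonicity assumptions than ours, but their cost is a power of $\log(1/\varepsilon)$ whose exponent grows linearly with the dimension (See [2] and [8]).

Our main result, Theorem 3.2, is that under the monotone Newton hypotheses a system can be bisected with as few evaluations as a single equation. The Jacobian matrix is frozen at the *lower* starting point. Each step evaluates $F$ at the midpoint and applies accurate partial elimination to the linearized system, the unknowns to be eliminated being selected by the residual. In a fixed weighted maximum norm, the width is then reduced by a factor $\varepsilon$ with

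$$\lceil \log_2(1/\varepsilon)\rceil$$

evaluations of $F$. No deterministic method can guarantee this with fewer (Theorem 5.1).

If the Jacobian matrix is updated, one can instead halve the logarithm of the ratio between the two bounds, which is again optimal (Theorem 4.3), or obtain the factor $3/4$ with one ordinary linear system per step (Theorem 4.5). Finally, if $F'$ is not isotone, about $\sqrt n$ evaluations may be needed to reduce the width at all, even for convex $F$ (Theorem 5.2). Exact arithmetic is assumed throughout.

The idea of refining all unknowns together through a simpler auxiliary problem has precedents in optimization. We mention proximity scaling for separable convex programs [7] and the minimum cut methods for total variation problems [3], [6]. Here the system need not come from a minimization problem, and its nonlinear part need not be separable.

## 2. ENCLOSURES AND THE SIMPLIFIED ITERATIONS.

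Inequalities between vectors or matrices, strict or not, are meant entrywise. We write $\wedge$ and $\vee$ for the entrywise minimum and maximum, $z^-:=(-z)\vee0$, $\mathbf 1:=(1,\dots,1)$ and $\langle x,y\rangle:=\{z: x\le z\le y\}$. A Z-matrix has nonpositive off-diagonal entries. It is a nonsingular M-matrix if it has a nonnegative inverse or, equivalently, positive leading principal minors.

Let $F=(f_i):\langle x^0,y^0\rangle\to\mathbb R^n$ be continuous, with $x^0\le y^0$ and $Fx^0\le0\le Fy^0$. We always assume that $F$ is off-diagonally antitone:

$$u\le z\ \text{ and }\ u_i=z_i\quad\Longrightarrow\quad f_i(u)\ge f_i(z). \tag{2.1}$$

Every Z-matrix, as a linear map, has this property. An *enclosure* is a nonempty subinterval $\langle x,y\rangle$ with $Fx\le0\le Fy$. If nested enclosures shrink to a point, that point is a root, by continuity.

We say that $F$ satisfies the *monotone Newton hypotheses* if it is continuously differentiable, $F'$ is isotone, and every $F'(z)$ is a nonsingular M-matrix. Property (2.1) is then automatic. Isotonicity of $F'$ alone gives, by integration along a segment,

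$$F'(u)(z-u)\le Fz-Fu\le F'(z)(z-u),\qquad u\le z. \tag{2.2}$$

A cycle of the simplified Newton-Fourier (N-F) iterations with steplength $p$ starts from an enclosure $\langle x,y\rangle$ and applies the map

$$z\longmapsto z-F'(y)^{-1}Fz \tag{2.3}$$

$p$ times to each endpoint. Each application to the two endpoints is an *inner step*.

**THEOREM 2.1.** *Under the monotone Newton hypotheses there is a unique root $y^*$ in $\langle x^0,y^0\rangle$, and the simplified N-F iterates form nested enclosures that shrink to $y^*$. If $F'$ is Lipschitz continuous, there is a constant $b_p$ such that a cycle takes any enclosure $\langle x,y\rangle$ to one with $\|y'-x'\|\le b_p\|y-x\|^{p+1}$.*

PROOF: See [12], and Theorem 2.3 in [1] with its proof. ∎

Neither updating nor a preliminary elimination gives a rate independent of the number of unknowns retained.

**THEOREM 2.2.** *For each $n\ge2$ there is a system on $\langle0,\mathbf 1\rangle$ which satisfies the monotone Newton hypotheses, with $F'$ Lipschitz continuous and $F'(0)\mathbf 1\ge0$, and which has the following property. If any $n-q$ unknowns are accurately eliminated, $q\geq1$, then for every $p$ the upper iterates of the reduced system need at least $q$ inner steps to bring their maximum error below $1/2$.*

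PROOF: Put $\psi_i:=1-i/(2n)$ and

$$f_1:=z_1,\qquad f_i:=z_i-g_i(z_{i-1}),\qquad g_i(t):=\int_0^t\min\{1,\ n\max(\psi_{i-1}-s,0)\}\,ds \tag{2.4}$$

for $2\le i\le n$. Each $g_i$ is concave, has slopes in $[0,1]$, and equals $\psi_i$ for $t\ge\psi_{i-1}$. The hypotheses hold and $y^*=0$.

Let $i_1<\dots<i_q$ be the retained indices. For $l\ge2$, the $l$-th reduced equation is $z_{i_l}-G_l(z_{i_{l-1}})=0$, where $G_l$ is a composition of consecutive $g_i$. For $t\ge\psi_{i_{l-1}}$ we have $G_l(t)=\psi_{i_l}$ and $G_l'(t)=0$.

We claim that after $s$ inner steps the upper iterate satisfies $z_{i_l}\ge\psi_{i_l}$ for all $l>s$. This is clear for $s=0$. If it holds up to $s$ and $l>s+1$, then row $l$ of every Jacobian matrix available so far is a row of the identity, and the next step gives $z_{i_l}=\psi_{i_l}$. This proves the claim, and $\psi_{i_q}\ge1/2$ gives the theorem. ∎

## 3. ELIMINATION AND BISECTION.

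In this section $F$ need be neither convex nor differentiable. Besides (2.1), we assume only that a Z-matrix $A$ and a vector $d>0$ are known such that

$$Ad\ge0\qquad\text{and}\qquad Fz-Fu\ge A(z-u)\quad\text{whenever } u\le z. \tag{3.1}$$

If $A$ is a nonsingular M-matrix, $d:=A^{-1}\mathbf 1$ is admissible. By (2.2), the monotone Newton hypotheses imply (3.1) with $A:=F'(x^0)$.

The linear system of a simplified Newton step will be replaced by the following problem.

**LEMMA 3.1.** *Let $A$ be a Z-matrix, let $h>0$ satisfy $Ah\ge0$, and let $b\in\mathbb R^n$. There is a vector $v$ such that*

$$0\le v\le h,\qquad (b+Av)_i\ge0\ \text{ if } v_i<h_i,\qquad (b+Av)_i\le0\ \text{ if } v_i>0. \tag{3.2}$$

*It is obtained by accurately eliminating some of the unknowns in $b+Av=0$ and substituting back, with at most $n^3/3+O(n^2)$ multiplications and divisions.*

PROOF: We let the box $\langle0,th\rangle$ grow from $t=0$ to $t=1$. The indices are divided into three sets $E$, $L$ and $U$, where $E$ holds the eliminated unknowns. Define affine functions $v(t)$ and $w(t):=b+Av(t)$ by

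$$v_L(t)=0,\qquad v_U(t)=th_U,\qquad w_E(t)=0 .$$

We maintain a number $t_0\in[0,1)$ such that

(a) all pivots used so far are positive, so that $A_{EE}$ is a nonsingular M-matrix;

(b) $0\le v(t_0)\le t_0h$;

(c) $w_L(t_0)\ge0$ and $w_U(t_0)\le0$.

Initially $t_0:=0$, $E:=\emptyset$, $U:=\{i:b_i<0\}$ and $L:=\{i:b_i\ge0\}$.

The slope $\dot v$ of $v(t)$ satisfies

$$A_{EE}\dot v_E=-A_{EU}h_U\ge0,\qquad A_{EE}(h-\dot v)_E=(Ah)_E-A_{EL}h_L\ge0 .$$

Hence $0\le\dot v\le h$, and (b) persists for all $t\ge t_0$. Thus an eliminated unknown never has to be restored. If the inequalities in (c) hold at $t=1$, then $v(1)$ satisfies (3.2), and we stop.

Otherwise, let $t_1\in[t_0,1)$ be the last value at which they hold. Some $i\in S:=L\cup U$ has $w_i(t_1)=0$ and $\dot w_i\ne0$. The reduced matrix $\bar A:=A_{SS}-A_{SE}A_{EE}^{-1}A_{ES}$ is a Z-matrix, and

$$\bar Ah_S=(Ah)_S-A_{SE}A_{EE}^{-1}(Ah)_E\ge0,\qquad \dot w_S=\bar A\dot v_S .$$

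If $\bar A_{ii}\le0$, the first relation forces row $i$ of $\bar A$ to vanish, which contradicts $\dot w_i\ne0$. So the pivot $\bar A_{ii}$ is positive. We eliminate $v_i$ by means of equation $i$, move $i$ to $E$, and set $t_0:=t_1$. Since $w_i(t_1)=0$, the vector $v(t_1)$ is unchanged, and (a)–(c) hold again. The process stops after at most $n$ eliminations.

As for the cost, $w_S(t)=\bar b+t\bar c$, where $\bar b$ and $\bar c$ arise from carrying $b$ and $\sum_{j\in U}h_jA_{\cdot j}$ through the elimination as two extra columns. When $i$ leaves $U$, we first subtract $h_i$ times the current column $i$ from $\bar c$. The choice of each pivot therefore adds only $O(n)$ operations to Gaussian elimination. ∎

Scale $d$ so that $y^0-x^0\le d$, and define

$$
\begin{aligned}
&\text{For } k=0,1,\dots\\
&\qquad m:=(x^k+y^k)/2,\qquad h:=2^{-k-1}d,\qquad b:=Fm\\
&\qquad v:=\text{the vector given by Lemma 3.1}\\
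&\qquad x^{k+1}:=x^k\vee(m+v-h)\\
&\qquad y^{k+1}:=y^k\wedge(m+v).
\end{aligned}\tag{3.3}
$$

**THEOREM 3.2.** *Let $F$ be continuous and satisfy (2.1), (3.1) and $Fx^0\le0\le Fy^0$. Then, for $k=0,1,\dots$, the iterates (3.3) satisfy:*

(i) $x^k\le x^{k+1}\le y^{k+1}\le y^k$;

(ii) $Fx^k\le0\le Fy^k$;

(iii) $y^k-x^k\le2^{-k}d$.

*In particular, both sequences converge to the same root of $F$. Each step costs one evaluation of $F$ and at most one Gaussian elimination.*

PROOF: Suppose that $\langle x,y\rangle:=\langle x^k,y^k\rangle$ is an enclosure satisfying (iii), and write $x'$, $y'$ for the next iterates. Then $m-x=y-m\le h$. Since $0\le v\le h$,

$$x\le x'\le m\le y'\le y\qquad\text{and}\qquad y'-x'\le h .$$

It remains to check the signs of $Fy'$ and $Fx'$. Fix $i$.

If $y'_i=y_i$, then $f_i(y')\ge f_i(y)\ge0$ by (2.1). Otherwise $v_i<y_i-m_i\le h_i$, so that $(b+Av)_i\ge0$. Moreover $0\le y'-m\le v$, with equality on the right in component $i$. Since $A$ is a Z-matrix, (3.1) gives

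$$f_i(y')\ge b_i+\big(A(y'-m)\big)_i\ge b_i+(Av)_i\ge0 .$$

If $x'_i=x_i$, then $f_i(x')\le f_i(x)\le0$ by (2.1). Otherwise $h_i-v_i<m_i-x_i\le h_i$, so that $v_i>0$ and $(b+Av)_i\le0$. Now $0\le m-x'\le h-v$, again with equality on the right in component $i$, whence

$$f_i(x')\le b_i-\big(A(m-x')\big)_i\le b_i-\big(A(h-v)\big)_i=(b+Av)_i-(Ah)_i\le0 .\qquad∎$$

**COROLLARY 3.3.** *Assume the monotone Newton hypotheses. Take any $d>0$ with $F'(x^0)d\ge0$, and put $\|z\|_d:=\max_i|z_i|/d_i$. For $0<\varepsilon<1$, an enclosure of $y^*$ with*

$$\|y-x\|_d\le\varepsilon\,\|y^0-x^0\|_d$$

*is obtained from the single matrix $F'(x^0)$ and $\lceil\log_2(1/\varepsilon)\rceil$ evaluations of $F$. If $F'(x^0)$ has nonnegative row sums, this holds in the maximum norm.*

**REMARK 3.4.** Problem (3.2) is a linear complementarity problem with bounds. The proof of Lemma 3.1 adapts parametric principal pivoting; the observation that a suitable parameter prevents pivots from being undone goes back to [13]. The order of the pivots depends on $Fm$. Thus (3.3) reuses the Jacobian matrix but, unlike (2.3), not its factorization.

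**REMARK 3.5.** The high local order need not be given up. Since (3.3) produces enclosures, and its proof applies to any enclosure satisfying (iii), its steps may alternate with simplified N-F cycles. Under the hypotheses of Theorem 2.1, with $F'$ Lipschitz continuous, the combined iteration has both the bound (iii) and order at least $p+1$.

## 4. BISECTION WITH UPDATED JACOBIAN MATRICES.

The bound in Theorem 3.2 is an absolute one, and it depends on the shape of $d$. We now show that updating gives relative accuracy in every component, and that it allows ordinary linear solvers to be used. In this section $F$ is continuously differentiable and $F'$ is isotone. By (2.1) and our conventions, each $F'(z)$ is taken to be a Z-matrix. Nonsingularity is not assumed until Theorem 4.5.

**LEMMA 4.1.** *Let $\langle x,y\rangle$ be an enclosure, $m\in\langle x,y\rangle$, $J:=F'(m)$ and $\rho>0$. Suppose that $0\le v\le m-x$, that $Fx+Jv\le0$, and that*

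$$(Fm+\rho Jv)_i\ge0\quad\text{whenever}\quad m_i+\rho v_i<y_i .$$

*Then $x':=x+v$ and $y':=y\wedge(m+\rho v)$ form an enclosure contained in $\langle x,y\rangle$.*

PROOF: We have $x\le x'\le m\le y'\le y$. By (2.2), $Fx'\le Fx+F'(x')v\le Fx+Jv\le0$. If $y'_i=y_i$, then $f_i(y')\ge f_i(y)\ge0$. Otherwise $y'-m\le\rho v$ with equality in component $i$, and

$$f_i(y')\ge f_i(m)+\big(J(y'-m)\big)_i\ge(Fm+\rho Jv)_i\ge0.\qquad∎$$

The next lemma is Chandrasekaran's method [4]. We include the proof in the form needed.

**LEMMA 4.2.** *Let $J$ be a Z-matrix, and let $r,h\ge0$. At most one Gaussian elimination yields $v$ with $0\le v\le h$, $Jv\le r$, and $(Jv)_i=r_i$ whenever $v_i<h_i$.*

PROOF: Start with $v=h$. While some inequality $(Jv)_i\le r_i$ fails, eliminate $v_i$ by means of $(Jv)_i=r_i$, keeping the remaining unknowns at their upper bounds.

As long as the pivots are positive, the reduced matrix $\bar J$ is a Z-matrix and the reduced right side $\bar r$ is nonnegative. The eliminated unknowns are affine functions of the remaining ones, with nonnegative coefficients and constant terms. A violated inequality gives

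$$\bar J_{ii}h_i\ge\sum_j\bar J_{ij}h_j>\bar r_i\ge0 .$$

So the next pivot is positive, and the new value of $v_i$ lies in $[0,h_i)$. The unknowns eliminated earlier do not increase and stay nonnegative. The process ends after at most $n$ pivots. ∎

Fix a point $a$, which need not be in the domain of $F$, such that

$$a<x^0\qquad\text{and}\qquad F'(x^0)(x^0-a)\ge Fx^0. \tag{4.1}$$

Under the monotone Newton hypotheses we may take $a:=x^0-d$, with any $d$ as in Corollary 3.3. Put

$$R_k:=\max_i\frac{y^k_i-a_i}{x^k_i-a_i},$$

so that $\ln R_k$ is Thompson's distance [15] between $x^k-a$ and $y^k-a$. Define

$$
\begin{aligned}
&\text{For } k=0,1,\dots\\
&\qquad \rho:=\sqrt{R_k},\qquad m:=y^k\wedge\big(a+\rho(x^k-a)\big)\\
&\qquad J:=F'(m),\qquad r:=(Fm)^-/\rho,\qquad h:=m-x^k\\
&\qquad v:=\text{the vector given by Lemma 4.2}\\
&\qquad x^{k+1}:=x^k+v,\qquad y^{k+1}:=y^k\wedge(m+\rho v).
\end{aligned}\tag{4.2}
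$$

**THEOREM 4.3.** *Suppose that $F'$ is isotone, that every $F'(z)$ is a Z-matrix, and that $Fx^0\le0\le Fy^0$ and (4.1) hold. Then (4.2) generates nested enclosures that shrink to a root, and*

$$R_{k+1}\le\sqrt{R_k},\qquad k=0,1,\dots$$

*Each step evaluates $F$ and $F'$ at one point and performs at most one Gaussian elimination.*

PROOF: Let $\langle x,y\rangle:=\langle x^k,y^k\rangle$ be an enclosure, and put $u:=x-a$. By isotonicity, (2.2) and (4.1),

$$F'(x)u\ge F'(x^0)(x^0-a)+F'(x)(x-x^0)\ge Fx .$$

We first show that $r\le-Fx$. If $m_i=y_i$, then $f_i(m)\ge f_i(y)\ge0$, and $r_i=0$. If $m_i<y_i$, then $0\le m-x\le(\rho-1)u$, with equality on the right in component $i$. Hence

$$f_i(m)\ge f_i(x)+\big(F'(x)(m-x)\big)_i\ge f_i(x)+(\rho-1)\big(F'(x)u\big)_i\ge\rho f_i(x).$$

In both cases $r_i\le-f_i(x)$. It follows that $Fx+Jv\le Fx+r\le0$.

Suppose next that $m_i+\rho v_i<y_i$. Then $m_i=a_i+\rho u_i$, and $m_i+\rho h_i=a_i+\rho^2u_i\ge y_i$. Thus $v_i<h_i$, and

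$$(Fm+\rho Jv)_i=f_i(m)+\rho r_i\ge0 .$$

Lemma 4.1 shows that the new interval is an enclosure. Finally,

$$y^{k+1}-a\le\rho u+\rho v=\rho\,(x^{k+1}-a).\qquad∎$$

**REMARK 4.4.** For $R_0\ge2$ and $0<\varepsilon<1$, the componentwise bound $y^k-x^k\le\varepsilon(x^k-a)$ therefore holds after

$$\log_2\ln R_0+\log_2(1/\varepsilon)+O(1)$$

steps. In particular, suppose that $a=x^0-d$ and $d\le y^0-x^0\le\kappa d$. Then $R_0\le1+\kappa$ and $x^k-a\le2(y^0-x^0)$. So every side of the initial interval is reduced by the factor $2\varepsilon$, and a badly shaped $d$ costs only about $\log_2\ln(1+\kappa)$ additional steps. The theorem also covers roots at which $F'$ is singular.

For sparse problems one may prefer to choose the pivots freely, or to use another linear solver. This is possible at a slightly lower rate.

**THEOREM 4.5.** *Assume the monotone Newton hypotheses, and let $d>0$ satisfy $F'(x^0)d\ge0$ and $y^0-x^0\le d$. For $k=0,1,\dots$ put $h:=\frac12(\frac34)^kd$, $m:=y^k\wedge(x^k+h)$ and $r:=(Fm)^-$, solve*

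$$\big(F'(m)+\operatorname{diag}(r_i/h_i)\big)v=r, \tag{4.3}$$

*and set $x^{k+1}:=x^k+v$, $y^{k+1}:=y^k\wedge(m+2v)$. These iterates form nested enclosures, and $y^k-x^k\le(\frac34)^kd$.*

PROOF: Suppose that $\langle x,y\rangle:=\langle x^k,y^k\rangle$ is an enclosure with $y-x\le2h$, and put $J:=F'(m)$. The matrix in (4.3) is a nonsingular M-matrix and maps $h$ to $Jh+r\ge r$. Hence

$$0\le v\le h\qquad\text{and}\qquad (Jv)_i=r_i(1-v_i/h_i).$$

Let $K:=\{i:m_i=y_i\}$. For $i\in K$ we have $f_i(m)\ge f_i(y)\ge0$, so that $r_i=(Jv)_i=0$. For $i\notin K$ we have $m_i-x_i=h_i$, and

$$f_i(m)-f_i(x)\ge\big(F'(x)(m-x)\big)_i\ge\big(F'(x)h\big)_i\ge0 .$$

Thus $r\le-Fx$, and $Fx+Jv\le0$.

The vector $u:=m-x-v$ is nonnegative outside $K$. For $i\in K$, (2.2) gives $(Ju)_i\ge f_i(m)-f_i(x)\ge0$. Hence $J_{KK}u_K\ge0$, and so $u\ge0$.

If $m_i+2v_i<y_i$, then $i\notin K$ and $v_i<h_i/2$, so that $(Fm+2Jv)_i\ge f_i(m)+r_i\ge0$. Lemma 4.1 now applies with $\rho=2$, and

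$$y^{k+1}-x^{k+1}\le(2h-v)\wedge(h+v)\le\tfrac32h.\qquad∎$$

## 5. LOWER BOUNDS.

A *method with $k$ evaluations* is a deterministic rule that successively chooses $k$ points of $\langle x^0,y^0\rangle$, receives $F$ and all its derivatives at each of them, and returns a subinterval $\langle x,y\rangle$. Its arithmetic is unrestricted. It is *correct* on a class of systems if the subinterval always contains the root. Both proofs below use the technique of Nemirovsky and Yudin [10], in which $F$ is constructed while the method runs.

**THEOREM 5.1.** *Let $n,k\ge1$ and $T>0$. Consider the $C^\infty$ systems on $\langle0,T\mathbf 1\rangle$ that satisfy the monotone Newton hypotheses and have $F'(0)=I$. Every method with $k$ evaluations that is correct on this class has*

$$\sup_F\|y-x\|_\infty\ge2^{-k}T\qquad\text{and}\qquad\sup_F\ \max_i\frac{1+y_i}{1+x_i}\ge(1+T)^{2^{-k}} .$$

*Thus Theorem 3.2, with $d=T\mathbf 1$, and Theorem 4.3, with $a=-\mathbf 1$, are exactly optimal.*

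PROOF: Take $f_i:=z_i-T/2$ for $i\ge2$, and let $f_1$ depend only on $z_1$. This reduces the proof to $n=1$. Let $\varphi(z):=z$ for the first inequality and $\varphi(z):=\ln(1+z)$ for the second. Fix $0<\eta<\min\{1,2^{-k}\varphi(T)/5\}$, and put

$$C:=T+2,\qquad M_j:=(C/\eta)^{k+2-j},\quad 1\le j\le k+1 .$$

We build a function $g$ as a maximum of lines, starting with $\ell_0(z):=z-T-1$. Evaluations are answered according to the convolution of the current $g$ with a fixed smooth even probability density supported in $[-\eta/2,\eta/2]$. We also keep an interval $[\alpha,\beta]$, initially $[2\eta,T-2\eta]$. A line added at stage $j$ will have slope $M_j$ and its zero in the current interval.

Let $t$ be the $j$-th point chosen, and define $c$ by $2\varphi(c)=\varphi(\alpha)+\varphi(\beta)$.

If $t\le c$, replace $\alpha$ by $c+2\eta$. On $[t-\eta,t+\eta]$, every later line is at most $-M_{k+1}\eta=-C\le\ell_0$.

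If $t>c$, replace $\beta$ by $c-2\eta$ and add the line $M_j(z-c+2\eta)$. On $[t-\eta,t+\eta]$ this line is at least $M_j\eta=M_{j+1}C$, so it dominates every later line there.

In both cases later lines leave the answer at $t$ unchanged. Since $0<\varphi'\le1$ on $[0,T]$, induction gives $\varphi(\beta)-\varphi(\alpha)\ge2^{-j}\varphi(T)-4\eta$ after stage $j$.

After stage $k$, add a last line of slope $M_{k+1}$ with its zero either at $\alpha$ or at $\beta$. That point is then the zero of $g$. The two resulting convolutions are smooth and convex, have derivative at least $1$, and coincide with $\ell_0$ near $0$. Their roots are within $\eta/2$ of $\alpha$ and of $\beta$, respectively. So both belong to the class, and both agree with all the answers. The returned interval must contain the two roots, whence

$$\varphi(y)-\varphi(x)\ge2^{-k}\varphi(T)-5\eta .$$

Let $\eta\to0$. ∎

For monotone convergence of the upper Newton sequence, order convexity of $F$ may replace isotonicity of $F'$ (See [12]). For bisection it may not.

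**THEOREM 5.2.** *Let $n\ge(k+2)^2$. Consider the $C^\infty$ systems on $\langle0,\mathbf 1\rangle$ with convex components and $F0\le0\le F\mathbf 1$, whose Jacobian matrices are nonsingular M-matrices with positive row sums. Every method with $k$ evaluations that is correct on this class has $\sup_F\|y-x\|_\infty=1$.*

PROOF: Take $\delta>0$ with $\eta:=(k+2)\delta<1/2$. Arrange $(k+2)^2$ unknowns in layers, as $z_{l,i}$ with $0\le l\le k+1$ and $1\le i\le k+2$. Any further unknown gets the equation $z_i-1/2=0$.

The system depends on one special index $s_l$ in each layer and on offsets $o_{l,i}\in[0,(k+1)\delta]$ for $l\le k$. Put $\zeta_{l,i}:=0$ if $i=s_l$ and $\zeta_{l,i}:=1$ otherwise. For $l\ge1$ let

$$g_{l,i}(z):=\min_\nu\,(z_{l-1,\nu}+o_{l-1,\nu}),$$

where $\nu$ runs over all indices if $i=s_l$, and over $\nu\ne s_{l-1}$ otherwise. Let $\tilde g_{l,i}$ be its convolution with a fixed smooth probability density supported in $\|z\|_\infty\le\delta/4$. Define

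$$f_{0,i}:=z_{0,i}-\zeta_{0,i},\qquad f_{l,i}:=z_{l,i}-\eta-(1-2\eta)\,\tilde g_{l,i}(z)\quad(l\ge1).$$

Each $\tilde g_{l,i}$ is concave, and its partial derivatives are nonnegative with sum $1$. It differs by at most $\eta$ from the corresponding minimum without offsets. Hence $F$ belongs to the class. Induction on $l$ shows that its root satisfies

$$|y^*_{l,i}-\zeta_{l,i}|\le2l\eta. \tag{5.1}$$

Begin with $s_0:=1$ and $o_{0,i}:=0$. Let $z$ be the $j$-th point chosen. In each layer $l$ with $j\le l\le k$, mark an index that minimizes $z_{l,i}$ among those not yet marked, and give it the offset $j\delta$. Then choose $s_j$ among the unmarked indices of layer $j$, and give all of these the offset $(k+1)\delta$.

The equations in layers $0,\dots,j$ are now fixed. Let $j\le l\le k$. Marked indices are never special, so those of layer $l$ take part in every minimum of layer $l+1$. An index of layer $l$ that is still unmarked will have offset at least $(j+1)\delta$. Within distance $\delta/2$ of $z$, its term is therefore no smaller than that of the index just marked. In this neighbourhood every $g_{l+1,i}$ equals the minimum over the indices marked so far. Thus $F$ is determined near $z$, whatever the later choices, and the evaluation can be answered.

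After $k$ evaluations $s_{k+1}$ is still free. By (5.1), two different choices give roots at distance at least $1-4(k+1)\eta$. Let $\delta\to0$. ∎

## 6. EXAMPLES.

For system (2.4), the matrix $A=F'(0)$ is bidiagonal and we may take $d=\mathbf 1$. Problem (3.2) is solved by the recursion

$$v_0:=0,\qquad v_i:=\min\{h_i,\ \max(0,\ v_{i-1}-b_i)\},\quad 1\le i\le n .$$

Ten evaluations of $F$ and $O(n)$ further operations give an enclosure of width less than $10^{-3}$, for every $n$. By Theorem 2.2, the N-F iterations need at least $n$ steps to bring the error below $1/2$.

Next let $Fz=Az+(\beta_i(z_i))_i$, where $A$ is a Z-matrix with nonnegative row sums and each $\beta_i$ is continuous and nondecreasing. Such systems arise from monotone difference schemes for semilinear elliptic equations, with or without convection. They also arise from the implicit Euler scheme for the corresponding parabolic equations, when all time levels are taken together. Starting from any enclosure, (3.3) halves the bound on the maximum error with each evaluation. This holds for every mesh and time horizon, and for nonconvex $\beta_i$.

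More generally, let $G$ be an isotone map of $\langle x^0,y^0\rangle$ into itself with $|Gz-Gu|\le B|z-u|$, where $B\ge0$ has spectral radius less than $1$. These are the isotone P-contractions of [12]. Theorem 3.2 applies to $F=I-G$ with $A=I-B$. It gives the factor $1/2$ per evaluation of $G$, however close the spectral radius is to $1$.

Finally, consider system (4.1) of [1], with $n=10$, $x^0=(0,\dots,0,0.14,0.41)$ and $y^0=\mathbf 1$. Since $6(0.41)^2>1$, the row sums of $F'(x^0)$ are nonnegative, and (3.3) gives $y^k-x^k\le2^{-k}\mathbf 1$. The diagonal of $F'(y^0)$ is $D=(245,\dots,245,726)$. By (2.2), both $Fy^k$ and $-Fx^k$ lie between $0$ and $2^{-k}D$. As $\|D\|_2<1034$, both residuals have Euclidean norm below $10^{-13}$ after at most $54$ steps, with one evaluation each.

For the same tolerance, [1] reports $83$ steps in each of the two sequences when the Jacobian matrix is never updated, $24$ after one unknown is eliminated, and at most $8$ with updating at every step. On a problem as mild as this one Newton's method remains faster, and the alternation of Remark 3.5 retains its local order together with the global bound.
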